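\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,graphicx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\CCV}{CCV}
\DeclareMathOperator{\BL}{BL}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\allowdisplaybreaks

\title{Optimal Regret and Constraint Violation for Online Convex Optimization with Long Term Constraints on Both the Learner and the Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
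\maketitle

\begin{abstract}
This paper studies online convex optimization with fixed long term constraints. The guarantees of Yi et al.\ (2021) and their later improvements let the learner violate the constraints, but require the comparator to be feasible in every round. We remove this requirement and determine what its removal costs. The first algorithm has $\cO(\sqrt{T(1+P_T)}+T^c)$ regret against every sequence whose cumulative constraint violation is at most $B$, where $P_T$ is the path-length of the sequence and $c\in[1/2,1)$. Its own cumulative constraint violation is $B((1-c)\ln T+\cO(1))$, which is optimal including the leading constant. The second algorithm competes with sequences of bounded path-length that may repay their violations, as long as their outstanding violation never exceeds $B$. It has $\cO(T^c)$ regret, $\cO(BT^{(1-c)/2})$ constraint violation on every interval, and $\cO(BT^{1-c})$ cumulative constraint violation. Both violation exponents are optimal when there are at least two constraints. For a single constraint, the optimal exponent of the constraint violation drops to $(1-c)/3$. No Slater condition is used, and the bounds do not depend on the dimension or on a Lipschitz constant of the constraint functions.
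\end{abstract}

\section{Introduction}

In online convex optimization, a learner picks a point $x_t$ in each of $T$ rounds, then sees a convex loss function $f_t$ and pays $f_t(x_t)$. The sequence $x_{[T]}=(x_1,\dots,x_T)$ is compared with a sequence $y_{[T]}$ through the regret
\[
\Reg(x_{[T]},y_{[T]})=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(y_t).
\]
Against a constant sequence, projected gradient descent has $\cO(\sqrt T)$ regret \citep{zinkevich}, and $\cO(\log T)$ regret for strongly convex losses \citep{hazan}. Against a sequence with path-length $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$, the optimal rate is $\sqrt{T(1+P_T)}$ \citep{zhang}.

When the feasible set is $\cX=\{x\in\X:g(x)\le0\}$, with $\X$ a simple set and $g$ a vector of $m$ convex functions, \citet{mahdavi} proposed to enforce $g\le0$ only in the long term. Two metrics are in use, the constraint violation and the cumulative constraint violation:
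\[
\CV(x_{[T]})=\Big\|\Big[\sum_{t=1}^Tg(x_t)\Big]_+\Big\|,\qquad
\CCV(x_{[T]})=\sum_{t=1}^T\|[g(x_t)]_+\|.
\]
Improving on \citet{mahdavi,jenatton,yuan,yu}, the main theorem of \citet{yi} gives $\cO(T^{\max\{c,1-c\}})$ static regret with $\CCV=\cO(T^{(1-c)/2})$, by solving one penalized convex subproblem per round. That paper also obtains logarithmic bounds for strongly convex losses, and $\cO(\sqrt{T(1+P_T)})$ regret with $\CCV=\cO(\sqrt T)$. \citet{guo} then reached $\CCV=\cO(1)$ with optimal static regret, for convex and for strongly convex losses. More recent work uses cheaper access to $g$ \citep{hutchinson} or allows adversarial constraints \citep{sinha,bala,chasing}.

All these results assume $g(y_t)\le0$ in every round. Against such comparators the rates of \citet{guo} cannot be improved, and projection onto $\cX$ even gives zero violation. But the comparison is uneven, since only the learner may use the long term relaxation. A sequence that also uses it can beat every feasible sequence by an amount linear in $T$ (see Appendix~\ref{app:lowccv}), and the theorems above give no bound against it. We ask how much violation is needed to compete with such sequences.

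Comparators that are feasible only on average have been considered for time-varying constraints. \citet{mannor} showed that sublinear regret and sublinear violation are then incompatible in general. Feasibility over short windows was used by \citet{neely} and \citet{liakopoulos}. For a static comparator and windows of length $K$, the latter obtain $\cO(\sqrt T+KT/V)$ regret and $\cO(\sqrt{VT})$ violation, where $V$ is a parameter. For a static comparator with total consumption $B$, \citet{sarkar} obtain $\cO(\sqrt T)$ regret and $\cO(B\log T)+\widetilde\cO(\sqrt T)$ consumption, and show that a logarithmic factor is necessary in their model. These are the closest results known to us. They allow adversarial constraints, which we do not. Their violation bounds are at least of order $\sqrt T$, so they do not recover the theorem of \citet{yi}.

\begin{table}[t]
\centering
\caption{Results for fixed constraints and convex losses, with $c\in[1/2,1)$. The backlog $\BL$ is the largest outstanding violation (Definition~\ref{def:bl}). The last three rows also have $\cO(\sqrt{T(1+P_T)})$ regret against every feasible sequence.}
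\label{tab}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\toprule
Reference&Comparators&Regret&$\CV$&$\CCV$\\
\midrule
\citet{yuan}&feasible, static&$\cO(T^c)$&$\le\CCV$&$\cO(T^{1-c/2})$\\
\citet{yu}&feasible, static&$\cO(\sqrt T)$&$\cO(T^{1/4})$&not given\\
\citet{yi}&feasible, static&$\cO(T^c)$&$\le\CCV$&$\cO(T^{(1-c)/2})$\\
\citet{yi}&feasible&$\cO(\sqrt{T(1+P_T)})$&$\le\CCV$&$\cO(\sqrt T)$\\
\citet{guo}&feasible, static&$\cO(\sqrt T)$&$\le\CCV$&$\cO(1)$\\
\midrule
Theorem~\ref{thm:ccv}&$\CCV\le B$&$\cO(\sqrt{T(1+P_T)}+T^c)$&$\le\CCV$&$B((1-c)\ln T+\cO(1))$\\
Theorem~\ref{thm:bl}&$\BL\le B$, $P_T=\cO(1)$&$\cO(T^c)$&$\cO(BT^{(1-c)/2})$&$\cO(BT^{1-c})$\\
Theorem~\ref{thm:one} ($m=1$)&$\BL\le B$, $P_T=\cO(1)$&$\cO(T^c)$&$\cO(BT^{(1-c)/3})$&$\cO(BT^{1-c})$\\
\bottomrule
\end{tabular}}
\end{table}

\medskip\noindent{\bf Contributions}: Algorithm~\ref{alg1} strengthens the theorem of \citet{yi} in its own metric. Given any $V>0$, it keeps $\CCV\le V$ and has optimal regret against every sequence with $\CCV\le V/\ln(1+T)$. The choice $V=1$ gives the rates of \citet{guo} for a strictly larger comparator class. The trade-off is optimal up to an additive constant in the ratio between the two budgets.

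Algorithm~\ref{alg2} handles comparators that violate the constraints and repay the violation many times, so that their cumulative violation can grow polynomially in $T$. Its new ingredient is a virtual queue that is charged for its own movement. It attains the exponents $(c,(1-c)/2)$ of \citet{yi} for regret and constraint violation against this stronger benchmark, and we show that these exponents are then exactly the minimax trade-off for every $m\ge2$. For $m=1$, a multiscale analysis gives the exponent $(1-c)/3$, again with a matching lower bound. To our knowledge these trade-offs are new. Table~\ref{tab} summarizes the comparison.

\medskip\noindent{\bf Outline}: Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} gives the algorithms and their guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

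\medskip\noindent{\bf Notations}: We write $[T]=\{1,\dots,T\}$ and $\|\cdot\|$ for the Euclidean norm. Vector inequalities and the positive part $[\cdot]_+$ act on each component. We abbreviate $v(x)=\|[g(x)]_+\|$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Basic Definitions}

\begin{definition}\label{def:bl}
For $y_{[T]}\in\X^T$, let $b_0=0$ and $b_t=[b_{t-1}+g(y_t)]_+$. The backlog of $y_{[T]}$ is $\BL(y_{[T]})=\max_{t\in[T]}\|b_t\|$.
\end{definition}

By induction, $b_{t,i}=\max_{0\le s\le t}\sum_{r=s+1}^tg_i(y_r)$. Hence, for every interval $I\subseteq[T]$,
\begin{equation}\label{eq:order}
\Big\|\Big[\sum_{t\in I}g(y_t)\Big]_+\Big\|\le\BL(y_{[T]})\le\CCV(y_{[T]}).
\end{equation}
For $m=1$, the backlog is the largest constraint violation over an interval. A sequence that is feasible on average over every window of $K$ rounds has backlog at most $K\max_\X\|g\|$.

\subsection{Problem Formulation}

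The set $\X\subset\RR^p$, the function $g:\X\to\RR^m$ and the horizon $T$ are known. In round $t$ the learner chooses $x_t\in\X$, and then $f_t$ is revealed. Given a budget $B>0$, the learner wants small violation and small regret against all $y_{[T]}\in\X^T$ with $\CCV(y_{[T]})\le B$, or against all those with $\BL(y_{[T]})\le B$. As in \citet{yi} and \citet{guo}, it may minimize a convex function involving $g$ over $\X$ once per round.

\begin{assumption}\label{as:set}
The set $\X$ is compact and convex, with diameter at most $D$.
\end{assumption}
\begin{assumption}\label{as:g}
The components of $g$ are convex and continuous, and $\cX\neq\emptyset$.
\end{assumption}
\begin{assumption}\label{as:f}
Each $f_t$ is convex and has a subgradient of norm at most $G$ at every point of $\X$.
\end{assumption}

Our algorithms call a base algorithm $\cA$ for ordinary online convex optimization on $\X$. It outputs $z_t\in\X$ and then receives a convex loss $\ell_t$ with subgradients bounded by $2G$. Its regret is denoted by
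\[
\Reg_\cA(y_{[T]})=\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(y_t)\big).
\]
We use two published guarantees. The Improved Ader algorithm of \citet{zhang} satisfies
\begin{equation}\label{eq:ader}
\Reg_\cA(y_{[T]})=\cO\big(G\sqrt{TD(D+P_T)}\big)\quad\text{for all }y_{[T]}\in\X^T,
\end{equation}
without knowing $P_T$. If every $\ell_t$ is $\mu$-strongly convex, gradient descent has $\Reg_\cA=\cO(G^2\mu^{-1}\log T)$ against every constant sequence \citep{hazan}.

\section{Main Results}\label{sec:main}

This section presents two algorithms. They share one reduction and differ in how they price violation.

\subsection{The Basic Approach}

In round $t$ we choose a convex penalty $\Pi_t:\X\to\RR$ and define its Lipschitz envelope
\begin{equation}\label{eq:env}
E_t(z)=\min_{x\in\X}\{\Pi_t(x)+G\|x-z\|\},\qquad z\in\RR^p.
\end{equation}
The learner plays a minimizer for $z=z_t$ and passes $\ell_t=f_t+E_t$ to $\cA$. If $\Pi_t$ were the indicator function of $\cX$, this would be the constraint set reduction of \citet{cutkosky}. A subgradient of $E_t$ at $z_t$ is a dual solution of the same subproblem. It equals $G(z_t-x_t)/\|z_t-x_t\|$ when $x_t\ne z_t$.

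\begin{lemma}\label{lem:red}
Let Assumptions~\ref{as:set}--\ref{as:f} hold. Suppose that each $\Pi_t$ is convex, continuous and nonpositive on $\cX$, and that $x_t$ attains the minimum in \eqref{eq:env} for $z=z_t$. Then $E_t$ is convex and $G$-Lipschitz, $\Pi_t(x_t)\le GD$, and for every $y_{[T]}\in\X^T$,
\begin{equation}\label{eq:red}
\Reg(x_{[T]},y_{[T]})\le\Reg_\cA(y_{[T]})+\sum_{t=1}^T\big(E_t(y_t)-\Pi_t(x_t)\big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:red}.\end{proof}

Algorithm~\ref{alg1} lets the price grow exponentially with the violation. Exponential prices are classical in online knapsack problems \citep{zhou}, and were used for adversarial constraints by \citet{sinha} and \citet{sarkar}. Here the price also includes the violation of the current round. Together with the envelope, this removes every additive term from the violation bound.

\begin{algorithm}[ht]
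\caption{}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Input}: $B>0$, $R>0$, and a base algorithm $\cA$.
\STATE \textbf{Initialize}: $s_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Get $z_t$ from $\cA$ and play $x_t\in\argmin_{x\in\X}\{Re^{(s_{t-1}+v(x))/B}+G\|x-z_t\|\}$.
\STATE Set $s_t=s_{t-1}+v(x_t)$ and $\Pi_t(x)=(R/B)e^{s_t/B}v(x)$.
\STATE Observe $f_t$ and pass $\ell_t=f_t+E_t$ to $\cA$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ccv}
Under Assumptions~\ref{as:set}--\ref{as:f}, Algorithm~\ref{alg1} satisfies
\begin{align*}
\Reg(x_{[T]},y_{[T]})&\le\Reg_\cA(y_{[T]})+R\quad\text{whenever }\CCV(y_{[T]})\le B,\\
\CCV(x_{[T]})&\le B\ln\Big(1+\frac{GDT}{R}\Big).
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ccv}.\end{proof}

\begin{corollary}\label{cor:ccv}
Under Assumptions~\ref{as:set}--\ref{as:f}, fix $V>0$ and run Algorithm~\ref{alg1} with $R=GD$ and $B=V/\ln(1+T)$. Then $\CCV(x_{[T]})\le V$. With Improved Ader as $\cA$, the regret is $\cO(\sqrt{T(1+P_T)})$ against every sequence with $\CCV(y_{[T]})\le B$. With strongly convex losses and gradient descent as $\cA$, it is $\cO(\log T)$ against every such constant sequence.
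\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:ccv} with the two base guarantees. Since $E_t$ is convex, $\ell_t$ inherits the strong convexity of $f_t$.
\end{proof}

With $V=T^{(1-c)/2}$, the learner spends the violation allowed by \citet{yi}, and the comparator may spend almost as much. With $V=1$, the corollary contains the fixed-constraint bounds of \citet{guo} quoted above. Dynamic regret bounds for strongly convex Lipschitz losses, such as that of \citet{wang}, transfer in the same way.

The main theorem of \citet{yi} allows an unbounded closed $\X$ with $|f_t(x)-f_t(y)|\le F$. Theorem~\ref{thm:ccv} also holds in that setting, with $GDT$ replaced by $FT+\Reg_\cA(x^\circ,\dots,x^\circ)$ for any $x^\circ\in\cX$; see Appendix~\ref{app:ccv}.

\subsection{An Improved Approach}

We now compete with the larger class $\BL(y_{[T]})\le B$. Such a comparator can borrow when violation is valuable and repay when repayment is cheap. A standard virtual queue, as in \citet{yu}, repays at essentially the prices at which it borrowed, so it earns nothing from a cycle of prices. We therefore charge the queue for its movement. The charge acts like the spread of a market maker, which turns oscillation into profit \citep{chakraborty}.

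Algorithm~\ref{alg2} runs in epochs $j=0,1,\dots$. Given $P\ge D$ and $R\in[GD,GDT]$, put
\begin{equation}\label{eq:par}
M=\frac{GTP}{R},\qquad R_j=2^jR,\qquad M_j=\Big\lceil\frac{8GTP}{R_j}\Big\rceil.
\end{equation}

\noindent{\bf Rule I.} In epoch $j$, with current queue $q\in\RR^m$, let $\kappa_j=R_j/(80B^2M_j)$ and
\begin{equation}\label{eq:rule1}
\Pi_t(x)=\kappa_j\min_{u\ge g(x)}\Big\{\langle q,u\rangle+\frac12\|u\|^2+4B\|u\|\Big\}.
\end{equation}
After playing $x_t$, replace $q$ by $q+u_t$, where $u_t$ is the minimizer in \eqref{eq:rule1} for $x=x_t$.

\begin{algorithm}[ht]
\caption{}\label{alg2}
\begin{algorithmic}
\STATE \textbf{Input}: $B>0$, $P\ge D$, $R\in[GD,GDT]$, a base algorithm $\cA$, and Rule I or Rule II.
\STATE \textbf{Initialize}: $j=0$, $q=0$, $W=0$.
\FOR{$t=1,\dots,T$}
\STATE Form $\Pi_t$ from $j$ and $q$ by the rule.
\STATE Get $z_t$ from $\cA$ and play $x_t\in\argmin_{x\in\X}\{\Pi_t(x)+G\|x-z_t\|\}$.
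\STATE Update $q$ by the rule, and set $W\leftarrow W+\Pi_t(x_t)$.
\STATE If $W\ge R_j$, set $j\leftarrow j+1$, $q\leftarrow0$ and $W\leftarrow0$.
\STATE Observe $f_t$ and pass $\ell_t=f_t+E_t$ to $\cA$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bl}
Under Assumptions~\ref{as:set}--\ref{as:f}, Algorithm~\ref{alg2} with Rule I satisfies
\begin{equation}\label{eq:regbl}
\Reg(x_{[T]},y_{[T]})\le\Reg_\cA(y_{[T]})+R
\end{equation}
for every $y_{[T]}\in\X^T$ with $\BL(y_{[T]})\le B$ and $P_T\le P$, and also for every $y_{[T]}\in\cX^T$. Moreover,
\[
\BL(x_{[T]})\le200B\sqrt M,\qquad\CCV(x_{[T]})\le800BM.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:bl}.\end{proof}

Take $P=\cO(1)$ and $R=GDT^c$ with $c\in[1/2,1)$. By \eqref{eq:order} and \eqref{eq:ader}, the regret is $\cO(T^c)$ and the constraint violation is $\cO(BT^{(1-c)/2})$ on every interval. In particular, for $c=1/2$ and constant $B$, the $\cO(\sqrt T)$ regret and $\cO(T^{1/4})$ violation of \citet{yu} hold against comparators that satisfy the constraints only in the long term. At a logarithmic cost, no bound on the path-length is needed.

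\begin{corollary}\label{cor:bl}
Under Assumptions~\ref{as:set}--\ref{as:f}, use Rule I with every $M_j$ replaced by a fixed integer $N\ge1$. Let $H=2+\log_2(GDT/R)$. Then $\BL(x_{[T]})\le18BH\sqrt N$ and $\CCV(x_{[T]})\le40BHN$. Every $y_{[T]}$ with $\BL(y_{[T]})\le B$ satisfies
\[
\Reg(x_{[T]},y_{[T]})\le\Reg_\cA(y_{[T]})+R+GTP_T/N.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:bl}.\end{proof}

\subsection{A Single Constraint}

When $m=1$, the borrowing and repayment prices are scalars. The comparator then needs to be smoothed only in proportion to the relative gap between them. The next rule makes this gap small at high prices.

\medskip\noindent{\bf Rule II} ($m=1$). In epoch $j$, let
\[
\rho_j=2000\Big(\frac{GTP}{R_j}\Big)^{1/3},\qquad
\phi_j(r)=\frac{10R_j}{\rho_j^5}[r]_+^4,\qquad
\nu_j=\frac{R_j}{16M_j}.
\]
With current queue $q\ge0$, set $\Pi_t(x)=\pi_t(g(x)/B)$, where
\begin{equation}\label{eq:rule2}
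\pi_t(u)=\begin{cases}
-\int_u^0\phi_j(q/B+r)\,dr,&u\le0,\\[3pt]
\int_0^u\phi_j(q/B+r+2)\,dr+\nu_ju,&u>0.
\end{cases}
\end{equation}
After playing $x_t$, replace $q$ by $[q+g(x_t)]_+$.

\begin{theorem}\label{thm:one}
Let $m=1$ and let Assumptions~\ref{as:set}--\ref{as:f} hold. Algorithm~\ref{alg2} with Rule II satisfies \eqref{eq:regbl} for the same comparators as in Theorem~\ref{thm:bl}, and
\[
\BL(x_{[T]})\le10^4BM^{1/3},\qquad\CCV(x_{[T]})\le640BM.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

Thus, at $\cO(\sqrt T)$ regret and bounded path-length, the constraint violation falls from $\cO(BT^{1/4})$ to $\cO(BT^{1/6})$.

\section{Lower Bounds}\label{sec:lower}

The lower bounds apply to randomized learners that know $\X$, $g$ and all parameters, and have unlimited computation. We say that a learner \emph{has regret $R$ against a class} if its expected regret is at most $R$ for every fixed loss sequence satisfying Assumption~\ref{as:f} and every comparator in the class. All instances satisfy Assumptions~\ref{as:set}--\ref{as:f} and have affine losses and constraints. They, and their dimension,may depend on $T$.

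\subsection{Comparators with Bounded Cumulative Violation}

\begin{theorem}\label{thm:lowccv}
Let $B>0$ and $GD\le R\le GDT/8$. There are $\X$ and $g$, with $m=1$, such that every learner with regret $R$ against the class $\{\CCV\le B,\ P_T\le D\}$ satisfies, on some loss sequence,
\[
\E\CCV(x_{[T]})\ge B\Big(\ln\frac{GDT}{R}-5\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lowccv}.\end{proof}

The proof adapts the increasing-value argument for online knapsack problems \citep{zhou} to a fixed constraint and a finite horizon. Together with Theorem~\ref{thm:ccv}, it shows that the minimax cumulative violation for this class is $B(\ln(GDT/R)\pm\cO(1))$ once $R$ exceeds a constant multiple of $GD\sqrt T$.

\subsection{Comparators with Bounded Backlog}

\begin{theorem}\label{thm:lowbl}
There are absolute constants $c_0,C_0>0$ with the following property. Let $B>0$, $P\ge D$, $GP\le R\le GDT/C_0$ and $M=GTP/R$. In each case below there are $\X$ and $g$ such that every learner with regret $R$ against the class $\{\BL\le B,\ P_T\le P\}$ satisfies the stated inequality on some loss sequence.
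\begin{enumerate}
\item[(i)] If $m\ge1$, then $\E\CCV(x_{[T]})\ge c_0BM$.
\item[(ii)] If $m\ge M$, then $\E\CV(x_{[T]})\ge c_0B\sqrt M$.
\item[(iii)] If $m\ge1$ and $P/D\le M^{1/3}$, then $\E\CV(x_{[T]})\ge c_0BM^{1/3}$.
\item[(iv)] If $m\ge2$ and $P/D\le M^{1/3}$, then $\E\CV(x_{[T]})\ge c_0B\sqrt{M/\log M}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lowbl}.\end{proof}

Parts (ii)--(iv) concern only the violation at the final round, whereas the upper bounds hold on every interval. Once $R$ exceeds a constant multiple of the unavoidable regret $G\sqrt{TDP}$, parts (i)--(iii) match Theorems~\ref{thm:bl} and~\ref{thm:one} up to constants. Part (iv) shows that the exponent changes from $1/3$ to $1/2$ as soon as there is a second constraint.

In this range of $R$, the constraint functions in the proof are $\cO(B/D)$-Lipschitz. For constant $B$, the lower bounds therefore also hold under the bounded subgradient assumption of \citet{yi}.

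\section{Conclusions}\label{sec:conc}

We extended the regret guarantees for long term constraints to comparators that also violate the constraints. At regret $T^c$, competing with a cumulative violation budget costs a factor $(1-c)\ln T$ in violation. Competing with a backlog budget at bounded path-length costs a factor $T^{(1-c)/3}$ for one constraint and $T^{(1-c)/2}$ for several.

A gap of $\sqrt{\log M}$ remains for $2\le m<M$, and for few constraints the lower bounds do not cover very long paths. The constants in Theorems~\ref{thm:bl} and~\ref{thm:one} are not optimized, and the subproblems are assumed to be solved exactly. A natural next question is the trade-off when only subgradients of $g$ are available.

\begin{thebibliography}{99}\small
\bibitem[Balasundaram et~al.(2026)]{bala} Balasundaram, H., Mahendran, K.~K., and Vaze, R. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.
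\bibitem[Chakraborty and Kearns(2011)]{chakraborty} Chakraborty, T. and Kearns, M. Market making and mean reversion. In \emph{ACM Conference on Electronic Commerce}, 2011.
\bibitem[Cutkosky and Orabona(2018)]{cutkosky} Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem[Dwork et~al.(2010)]{dwork} Dwork, C., Naor, M., Pitassi, T., and Rothblum, G.~N. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem[Guo et~al.(2022)]{guo} Guo, H., Liu, X., Wei, H., and Ying, L. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. In \emph{NeurIPS}, 2022.
\bibitem[Hazan et~al.(2007)]{hazan} Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.
\bibitem[Hutchinson and Alizadeh(2025)]{hutchinson} Hutchinson, S. and Alizadeh, M. Constrained online convex optimization with Polyak feasibility steps. arXiv:2502.13112, 2025.
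\bibitem[Jenatton et~al.(2016)]{jenatton} Jenatton, R., Huang, J., and Archambeau, C. Adaptive algorithms for online convex optimization with long-term constraints. In \emph{ICML}, 2016.
\bibitem[Liakopoulos et~al.(2019)]{liakopoulos} Liakopoulos, N., Destounis, A., Paschos, G., Spyropoulos, T., and Mertikopoulos, P. Cautious regret minimization: Online optimization with long-term budget constraints. In \emph{ICML}, 2019.
\bibitem[Mahdavi et~al.(2012)]{mahdavi} Mahdavi, M., Jin, R., and Yang, T. Trading regret for efficiency: Online convex optimization with long term constraints. \emph{JMLR}, 13:2503--2528, 2012.
\bibitem[Mannor et~al.(2009)]{mannor} Mannor, S., Tsitsiklis, J.~N., and Yu, J.~Y. Online learning with sample path constraints. \emph{JMLR}, 10:569--590, 2009.
\bibitem[Neely(2010)]{neely} Neely, M.~J. Universal scheduling for networks with arbitrary traffic, channels, and mobility. In \emph{IEEE Conference on Decision and Control}, 2010.
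\bibitem[Sarkar and Chakrabartty(2026)]{chasing} Sarkar, D. and Chakrabartty, A. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.
\bibitem[Sarkar et~al.(2025)]{sarkar} Sarkar, D., Mukhopadhyay, S., and Sinha, A. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv preprint, 2025.
\bibitem[Sinha and Vaze(2024)]{sinha} Sinha, A. and Vaze, R. Optimal algorithms for online convex optimization with adversarial constraints. In \emph{NeurIPS}, 2024.
\bibitem[Wang et~al.(2026)]{wang} Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., and Zhang, L. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\bibitem[Yi et~al.(2021)]{yi} Yi, X., Li, X., Yang, T., Xie, L., Chai, T., and Johansson, K.~H. Regret and cumulative constraint violation analysis for online convex optimization with long term constraints. In \emph{ICML}, 2021. arXiv:2106.05135.
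\bibitem[Yu and Neely(2020)]{yu} Yu, H. and Neely, M.~J. A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. \emph{JMLR}, 21(1):1--24, 2020.
\bibitem[Yuan and Lamperski(2018)]{yuan} Yuan, J. and Lamperski, A. Online convex optimization for cumulative constraints. In \emph{NeurIPS}, 2018.
\bibitem[Zhang et~al.(2018)]{zhang} Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.
\bibitem[Zhou et~al.(2008)]{zhou} Zhou, Y., Chakrabarty, D., and Lukose, R. Budget constrained bidding in keyword auctions and online knapsack problems. In \emph{WINE}, 2008.
\bibitem[Zinkevich(2003)]{zinkevich} Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Useful Lemmas}

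The first lemma trades accuracy in the comparator for less movement in its queue. We write $\Delta b_t=b_t-b_{t-1}$.

\begin{lemma}\label{lem:avg}
Let $n\le T$ and let $y_1,\dots,y_n\in\X$ have path-length $P'$. Let $b_0,\dots,b_n$ lie in a convex set $\mathcal B\subset\RR^m$ of diameter $d$, with $g(y_t)\le\Delta b_t$. For every integer $N\ge1$, there are $\bar y_1,\dots,\bar y_n\in\X$ with path-length at most $P'$, and $\bar b_0,\dots,\bar b_n\in\mathcal B$, such that
\[
g(\bar y_t)\le\Delta\bar b_t,\qquad
\sum_{t=1}^n\|\Delta\bar b_t\|\le Nd,\qquad
\sum_{t=1}^n\|y_t-\bar y_t\|\le\frac{TP'}N.
\]
\end{lemma}
\begin{proof}
Split $[n]$ into at most $N$ consecutive blocks of at most $\lceil T/N\rceil$ rounds. Let $\bar y_t$ be the mean of $y$ over the block containing $t$. Let $\bar b$ equal $b$ at time $0$ and at the end of each block, and interpolate linearly in between.

Then $\Delta\bar b_t$ is the block mean of $\Delta b$, so Jensen's inequality gives the first claim. Each block contributes at most $d$ to the second sum. In a block with $k$ rounds and internal path-length $l$, we have $\|y_t-\bar y_t\|\le(k-1)l/k$. This block contributes at most $(k-1)l\le Tl/N$ to the third sum.

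Finally, choose one uniformly random index in each block. The polygon through the chosen points has length at most $P'$. By Jensen's inequality, so does the polygon through their means.
\end{proof}

The second lemma is used for the lower bounds.

\begin{lemma}\label{lem:mart}
Let the losses be random and independent of the learner's random seed. Let $\lambda_t\in\RR^m_+$ be a martingale for a filtration $(\mathcal F_t)$ such that the seed and $f_1,\dots,f_t$ are $\mathcal F_t$-measurable. If $\|\lambda_T\|\le\Lambda$ and $f_t+\langle\lambda_t,g\rangle\ge0$ on $\X$ for all $t$, then
\[
\E\sum_{t=1}^Tf_t(x_t)\ge-\Lambda\,\E\CV(x_{[T]}).
\]
\end{lemma}
\begin{proof}
Since $x_t$ is $\mathcal F_t$-measurable, $\E\langle\lambda_t,g(x_t)\rangle=\E\langle\lambda_T,g(x_t)\rangle$. Hence
\[
\E\sum_tf_t(x_t)\ge-\E\Big\langle\lambda_T,\sum_tg(x_t)\Big\rangle.
\]
The claim follows from $\lambda_T\ge0$ and the Cauchy--Schwarz inequality.
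\end{proof}

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

The function $E_t$ is a partial minimum of a jointly convex function, so it is convex. It is a minimum of $G$-Lipschitz functions, so it is $G$-Lipschitz. For any $x^\circ\in\cX$,
\[
\Pi_t(x_t)\le E_t(z_t)\le\Pi_t(x^\circ)+GD\le GD.
\]
By Assumption~\ref{as:f},
\[
f_t(x_t)+\Pi_t(x_t)\le f_t(z_t)+G\|x_t-z_t\|+\Pi_t(x_t)=\ell_t(z_t).
\]
Subtracting $f_t(y_t)=\ell_t(y_t)-E_t(y_t)$ and summing over $t$ gives \eqref{eq:red}.\qed

\section{Proof of Theorem~\ref{thm:ccv}}\label{app:ccv}

Put $\Phi(s)=R(e^{s/B}-1)$, so that $\Pi_t=\Phi'(s_t)v$. The function $v$ is convex, continuous, and zero on $\cX$.

\noindent{\bf (i)} We first check that $x_t$ attains $E_t(z_t)$. Fix $x\in\X$ and $\theta\in(0,1)$, and compare $x_t$ with $(1-\theta)x_t+\theta x$ in the subproblem of Algorithm~\ref{alg1}. Convexity of $v$ and of the norm, and monotonicity of $\Phi$, give
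\[
0\le\Phi\big(s_t+\theta(v(x)-v(x_t))\big)-\Phi(s_t)+\theta G\big(\|x-z_t\|-\|x_t-z_t\|\big).
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ yields $\Pi_t(x_t)+G\|x_t-z_t\|\le\Pi_t(x)+G\|x-z_t\|$. So Lemma~\ref{lem:red} applies.

\noindent{\bf (ii)} By convexity of $\Phi$ and Lemma~\ref{lem:red},
\begin{equation}\label{eq:phi}
\Phi(s_T)\le\sum_t\Phi'(s_t)(s_t-s_{t-1})=\sum_t\Pi_t(x_t)\le GDT.
\end{equation}
Since $s_T=\CCV(x_{[T]})$, this is the violation bound.

\noindent{\bf (iii)} If $\CCV(y_{[T]})\le B$, then
\[
\sum_tE_t(y_t)\le\sum_t\Phi'(s_t)v(y_t)\le B\Phi'(s_T)=\Phi(s_T)+R.
\]
Together with \eqref{eq:red} and the first inequality in \eqref{eq:phi}, this is the regret bound.

\noindent{\bf (iv)} If $\X$ is closed but unbounded, the minima still exist because $v\ge0$ and the norm is coercive. The diameter was used only for the last inequality in \eqref{eq:phi}. In its place, apply \eqref{eq:red} to $y_t=x^\circ\in\cX$. If $|f_t(x)-f_t(y)|\le F$ on $\X$, this gives $\sum_t\Pi_t(x_t)\le FT+\Reg_\cA(x^\circ,\dots,x^\circ)$.\qed

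\section{Proofs of Theorem~\ref{thm:bl} and Corollary~\ref{cor:bl}}\label{app:bl}

Let $I_0,\dots,I_J$ be the nonempty epochs. Let $W_j$ be the value of $W$ after the last round of $I_j$. All values of $q$ and $W$ within an epoch are taken before the reset. We first collect the facts common to both rules.

\begin{lemma}\label{lem:epoch}
Suppose that the penalties of Algorithm~\ref{alg2} satisfy the conditions of Lemma~\ref{lem:red}. Suppose also that $W\ge0$ and $q\ge0$ at all times, and that each queue update $q\mapsto q'$ satisfies $q'\ge q+g(x_t)$. Then the following hold.
\begin{enumerate}
\item[(a)] For $j\le J$, we have $R_j\le2GDT$, and $W\le2R_j$ throughout $I_j$. With the parameters \eqref{eq:par}, $M_j\le10M2^{-j}$.
\item[(b)] If $\|q\|\le Q_j$ throughout $I_j$ for each $j$, then $\BL(x_{[T]})\le\sum_jQ_j$.
\item[(c)] If $\sum_{t\in I_j}E_t(y_t)\le W_j/2+R_j/4+\delta_j$ for each $j$, then
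\[
\Reg(x_{[T]},y_{[T]})\le\Reg_\cA(y_{[T]})+R/4+\sum_j\delta_j.
\]
Every $y_{[T]}\in\cX^T$ satisfies this hypothesis with $\delta_j=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Before each round of $I_j$ we have $W<R_j$, and the round adds at most $GD\le R_j$. If $j\ge1$, then $R_j=2R_{j-1}\le2W_{j-1}\le2GDT$. Also $R_0\le GDT$. Since $P\ge D$, it follows that $8GTP/R_j\ge4$, so $M_j\le10GTP/R_j$.

(b) Let $\hat q_t$ be the queue after round $t$ plus the final queues of all earlier epochs, with $\hat q_0=0$. Then $\hat q_t\ge0$ and $\hat q_t\ge\hat q_{t-1}+g(x_t)$. By induction, $\hat q_t$ dominates the vector that Definition~\ref{def:bl} associates with $x_{[T]}$ at time $t$.

(c) We have $W_j\ge R_j$ for $j<J$ and $W_J\ge0$. Therefore
\[
\sum_t\big(E_t(y_t)-\Pi_t(x_t)\big)-\sum_j\delta_j
\le\sum_{j\le J}\frac{R_j}4-\sum_{j<J}\frac{R_j}2=\frac R4.
\]
Now apply \eqref{eq:red}. For a feasible sequence, $E_t(y_t)\le\Pi_t(y_t)\le0$.
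\end{proof}

We now prove Theorem~\ref{thm:bl}. Fix an epoch $j$ and renumber its rounds as $1,\dots,n$. Let $q_t$ be the queue after round $t$, with $q_0=0$, and write $\kappa=\kappa_j$.

\noindent{\bf (i)} The minimum in \eqref{eq:rule1} is a finite, convex and nondecreasing function of the vector $g(x)\in\RR^m$. Hence $\Pi_t$ is convex and continuous. Taking $u=0$ shows that $\Pi_t\le0$ on $\cX$.

The expression being minimized equals $\frac12\|q_{t-1}+u\|^2-\frac12\|q_{t-1}\|^2+4B\|u\|$. Suppose that $q_{t-1}\ge0$ and $u_i<-q_{t-1,i}$. Raising $u_i$ to $-q_{t-1,i}$ preserves $u\ge g(x)$ and lowers this expression. So $q_t\ge0$ by induction. Clearly $q_t\ge q_{t-1}+g(x_t)$. After round $t$, telescoping gives
\begin{equation}\label{eq:W1}
W=\kappa\Big(\frac12\|q_t\|^2+4B\sum_{s\le t}\|u_s\|\Big)\ge0.
\end{equation}
Thus Lemma~\ref{lem:epoch} applies.

\noindent{\bf (ii)} From \eqref{eq:W1}, $W\le2R_j$ and $v(x_t)\le\|u_t\|$, we obtain
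\begin{equation}\label{eq:epochviol}
\|q_t\|^2\le\frac{4R_j}\kappa=320B^2M_j,\qquad
\sum_{t=1}^nv(x_t)\le\frac{R_j}{2B\kappa}=40BM_j.
\end{equation}
Insert $M_j\le10M2^{-j}$ and sum over the epochs. This gives
\[
\BL(x_{[T]})\le\frac{\sqrt{3200}}{1-2^{-1/2}}B\sqrt M\le200B\sqrt M,\qquad\CCV(x_{[T]})\le800BM.
\]

\noindent{\bf (iii)} Let $\BL(y_{[T]})\le B$, and let $P^{(j)}$ be the path-length of $y$ inside the epoch. The vectors $b_t$ of Definition~\ref{def:bl} lie in the ball of radius $B$ and satisfy $g(y_t)\le\Delta b_t$. Apply Lemma~\ref{lem:avg} with $N=M_j$ and $d=2B$.

Choose $x=\bar y_t$ in \eqref{eq:env} and $u=\Delta\bar b_t$ in \eqref{eq:rule1}. Since $\|\Delta\bar b_t\|\le2B$,
\[
E_t(y_t)\le G\|y_t-\bar y_t\|+\kappa\langle q_{t-1},\Delta\bar b_t\rangle+5\kappa B\|\Delta\bar b_t\|.
\]
Because $q_{t-1}=\sum_{s<t}u_s$, exchanging the order of summation and using \eqref{eq:W1} gives
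\[
\kappa\sum_{t=1}^n\langle q_{t-1},\Delta\bar b_t\rangle
=\kappa\sum_{s=1}^n\langle u_s,\bar b_n-\bar b_s\rangle
\le2\kappa B\sum_{s=1}^n\|u_s\|\le\frac{W_j}2.
\]
Also $5\kappa B\sum_t\|\Delta\bar b_t\|\le10\kappa B^2M_j=R_j/8$. Hence
\begin{equation}\label{eq:epochreg}
\sum_{t=1}^nE_t(y_t)\le\frac{GTP^{(j)}}{M_j}+\frac{W_j}2+\frac{R_j}8.
\end{equation}
If $P_T\le P$, the first term is at most $R_j/8$. Lemma~\ref{lem:epoch}(c) then gives \eqref{eq:regbl}, which proves Theorem~\ref{thm:bl}.

\noindent{\bf (iv)} For Corollary~\ref{cor:bl}, the bounds \eqref{eq:epochviol} and \eqref{eq:epochreg} hold with $M_j=N$. Since $2^JR\le2GDT$, there are at most $H$ epochs. Summing \eqref{eq:epochviol} as in part (ii) gives the violation bounds. Lemma~\ref{lem:epoch}(c) with $\delta_j=GTP^{(j)}/N$ gives the regret bound.\qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

After dividing $g$ and $q$ by $B$, we may assume $B=1$. Fix an epoch $j$ and renumber its rounds as in Appendix~\ref{app:bl}. Write $\rho=\rho_j$, $\nu=\nu_j$ and $\phi(r)=\kappa[r]_+^4$, where now $\kappa=10R_j/\rho^5$.

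\noindent{\bf (i)} The slope of $\pi_t$ is nonnegative and nondecreasing, and $\pi_t(0)=0$. So $\Pi_t$ is convex, continuous and nonpositive on $\cX$.

If $g(x_t)\le0$, then $\Pi_t(x_t)=\frac\kappa5(q_t^5-q_{t-1}^5)$. If $g(x_t)>0$, the inequality $\phi(r+2)\ge\phi(r)+2\phi'(r)$ gives
\[
\Pi_t(x_t)\ge\frac\kappa5(q_t^5-q_{t-1}^5)+2\big(\phi(q_t)-\phi(q_{t-1})\big)+\nu g(x_t).
\]
Let $Z_t=\sum_{s\le t}[\phi(q_s)-\phi(q_{s-1})]_+$. After round $t$, we therefore have
\begin{equation}\label{eq:W2}
W\ge\frac\kappa5q_t^5+2Z_t+\nu\sum_{s\le t}[g(x_s)]_+\ge0.
\end{equation}
Thus Lemma~\ref{lem:epoch} applies. From $W\le2R_j$ we get $q_t\le\rho$ and $\sum_{t\le n}[g(x_t)]_+\le32M_j$. Summing over the epochs,
\[
\BL(x_{[T]})\le\frac{2000}{1-2^{-1/3}}M^{1/3}\le10^4M^{1/3},\qquad\CCV(x_{[T]})\le640M.
\]

\noindent{\bf (ii)} Let $\BL(y_{[T]})\le1$ and $P_T\le P$. Apply Lemma~\ref{lem:avg} inside the epoch with $\mathcal B=[0,1]$ and $N=M_j$. Call the resulting sequences $y'_t$ and $b'_t$, and put $\beta_t=\Delta b'_t\in[-1,1]$. Since $E_t$ is $G$-Lipschitz,
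\begin{equation}\label{eq:pre}
\sum_tE_t(y_t)\le\sum_tE_t(y'_t)+\frac{R_j}8,\qquad
\nu\sum_t[\beta_t]_+\le\nu M_j=\frac{R_j}{16}.
\end{equation}

Define $\lambda_t=\phi(q_{t-1}-1)$, $\Lambda_t=\phi(q_{t-1}+3)$ and $\alpha_t=1-\lambda_t/\Lambda_t\in[0,1]$. Bernoulli's inequality gives
\begin{equation}\label{eq:alpha}
\alpha_t=1-\Big[1-\frac4{q_{t-1}+3}\Big]_+^4\le\frac{16}{q_{t-1}+3}.
\end{equation}
By \eqref{eq:rule2}, $\pi_t(u)\le\lambda_tu$ on $[-1,0]$ and $\pi_t(u)\le(\Lambda_t+\nu)u$ on $[0,1]$.

We claim that for every $\varepsilon\ge0$ and every $\bar y\in\X$ with $g(\bar y)\le\varepsilon$,
\begin{equation}\label{eq:key}
E_t(y'_t)\le\lambda_t\beta_t+\nu[\beta_t]_++\alpha_t\big(\Lambda_t\varepsilon+G\|y'_t-\bar y\|\big).
\end{equation}
Indeed, $E_t(y'_t)\le\pi_t(\beta_t)$. This proves the claim when $\beta_t\le0$. When $\beta_t>0$, it gives
\begin{equation}\label{eq:optA}
E_t(y'_t)\le\Lambda_t\beta_t+\nu\beta_t.
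\end{equation}
Since $\Lambda_t=\lambda_t+\alpha_t\Lambda_t$, the claim follows if $0<\beta_t\le\varepsilon$. If $\beta_t>\varepsilon$, then $\varepsilon<1$, and choosing $x=\bar y$ in \eqref{eq:env} gives
\begin{equation}\label{eq:optB}
E_t(y'_t)\le\Lambda_t\varepsilon+\nu\beta_t+G\|y'_t-\bar y\|.
\end{equation}
Averaging \eqref{eq:optA} and \eqref{eq:optB} with weights $1-\alpha_t$ and $\alpha_t$ proves \eqref{eq:key}.

\noindent{\bf (iii)} We bound the sum of the first terms in \eqref{eq:key}. For $\theta>0$, let $k(\theta)$ be the number of maximal intervals in the set $\{t\in[n]:\lambda_t>\theta\}$. Over each of these intervals the $\beta_t$ sum to at most $1$, because $b'_t\in[0,1]$. Since $\lambda_1=0$,
\[
\sum_t\lambda_t\beta_t=\int_0^\infty\sum_{t:\lambda_t>\theta}\beta_t\,d\theta
\le\int_0^\infty k(\theta)\,d\theta=\sum_{t=1}^{n-1}[\lambda_{t+1}-\lambda_t]_+.
\]
As $\phi$ is convex and nondecreasing, $[\lambda_{t+1}-\lambda_t]_+\le[\phi(q_t)-\phi(q_{t-1})]_+$. By \eqref{eq:W2},
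\begin{equation}\label{eq:first}
\sum_t\lambda_t\beta_t\le Z_n\le W_j/2.
\end{equation}

\noindent{\bf (iv)} For the last term in \eqref{eq:key}, we choose $\bar y$ according to the size of the queue. Say that round $t$ has level $i$ if $2^i\le q_{t-1}+3<2^{i+1}$. Lemma~\ref{lem:epoch}(a) gives $\rho\ge2000\cdot2^{-1/3}>1500$. So every level that occurs satisfies $2\le2^i\le2\rho$.

At level $i$ we have $\Lambda_t\le A_i:=\kappa16^{i+1}$, and $\alpha_t\le16\cdot2^{-i}$ by \eqref{eq:alpha}. Apply Lemma~\ref{lem:avg} to $(y',b')$ with $N_i=\lceil\sqrt{GTP/A_i}\rceil$, obtaining $(\bar y^i,\bar b^i)$. In each round of level $i$, use \eqref{eq:key} with $\bar y=\bar y^i_t$ and $\varepsilon=|\Delta\bar b^i_t|$. The last terms of these rounds sum to at most
\[
\frac{16}{2^i}\Big(A_iN_i+\frac{GTP}{N_i}\Big)
\le\frac{16}{2^i}\big(2\sqrt{A_iGTP}+A_i\big)
=128\cdot2^i\sqrt{\kappa GTP}+256\cdot8^i\kappa.
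\]
Over the levels that occur, $\sum_i2^i\le4\rho$ and $\sum_i8^i\le10\rho^3$. Since $GTP=R_j(\rho/2000)^3$, the total is at most
\begin{equation}\label{eq:last}
512\rho\sqrt{\kappa GTP}+2560\kappa\rho^3
=R_j\Big(\frac{512\sqrt{10}}{2000^{3/2}}+\frac{25600}{\rho^2}\Big)\le\frac{R_j}{16}.
\end{equation}

Combining \eqref{eq:pre}, \eqref{eq:key}, \eqref{eq:first} and \eqref{eq:last} gives $\sum_{t\le n}E_t(y_t)\le W_j/2+R_j/4$. Lemma~\ref{lem:epoch}(c) completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lowccv}}\label{app:lowccv}

Put $w=D/2$, $U=GDT/8$ and $K=\lfloor\sqrt{U/R}\rfloor\ge1$. For $i\in[K]$, let $U_i=U/i^2$ and $n_i=\lceil U_i/(Gw)\rceil$. Since $K\le\sqrt{T/8}$, we have $\sum_in_i\le K+\pi^2T/24\le T$. Define
\[
\X=\Big\{x\in\RR^K_+:\sum_ix_i\le w\Big\},\qquad g(x)=\sum_{i=1}^K\frac{Bx_i}{wn_i}.
\]
Phase $i$ consists of $n_i$ rounds with the $G$-Lipschitz loss $-U_ix_i/(wn_i)$. For $k\in[K]$, loss sequence $k$ runs the phases $K,K-1,\dots,k$ in this order, and is zero afterwards.

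Consider the comparator that plays $we_k$ in phase $k$ and $0$ otherwise, where $e_k$ is a coordinate vector. It has $\CCV=B$, path-length at most $D$, and total loss $-U_k$ on sequence $k$. For $k=1$, it beats the only feasible sequence, which is zero, by $GDT/8$.

Let $\theta_i=\E\sum_{t\text{ in phase }i}x_{t,i}/(wn_i)$, computed on sequence $1$. For $i\ge k$, it has the same value on sequence $k$. The regret guarantee gives
\[
S_k:=\sum_{i\ge k}\theta_iU_i\ge U_k-R.
\]
Using $i^2=\sum_{k\le i}(2k-1)$, we find
\[
\sum_{i=1}^K\theta_i=\sum_{k=1}^K\frac{2k-1}US_k
\ge\sum_{k=1}^K\frac{2k-1}{k^2}-\frac{RK^2}U
\ge2\ln(K+1)-\frac{\pi^2}6-1\ge\ln\frac{GDT}R-5.
\]
On sequence $1$ we have $\E\CCV(x_{[T]})\ge B\sum_i\theta_i$, which proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lowbl}}\label{app:lowbl}

The hypotheses give $C_0P/D\le M\le T$. Unused constraint functions are set to zero.

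Each construction has $N$ cycles. A cycle has two halves of $n=\lfloor T/(2N)\rfloor$ rounds each. For large $C_0$, every choice of $N$ below satisfies $3\le N\le T/2$, so $nN\ge T/4$. Any remaining rounds repeat the last loss and the last price $\lambda_t$.

Let $V$ be the supremum, over loss sequences, of the expected violation in question. In each part we exhibit a possibly random loss sequence, and numbers $\Gamma\ge2R$ and $\Lambda>0$, with two properties. First, a comparator in the class, chosen in hindsight, has expected total loss at most $-\Gamma$. Second, the learner has expected total loss at least $-\Lambda V$. Averaging the regret guarantee then gives $R\ge\Gamma-\Lambda V$, so
\begin{equation}\label{eq:template}
V\ge\frac\Gamma{2\Lambda}.
\end{equation}

\noindent{\bf (i)} Take $N=\lfloor M/32\rfloor$, $w=P/(4N)$, $\X=[-w,w]$ and $g(x)=Bx/(nw)$. For large $C_0$ we have $N\ge P/D$, so the diameter is at most $D$. The loss is $-Gx$ in first halves and $0$ in second halves.

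The comparator plays $w$ in first halves, $-w$ in second halves, and $0$ in the remaining rounds. Its backlog is $B$ and its path-length is at most $4wN=P$. Its total loss is $-\Gamma$, where
\[
\Gamma=NGnw\ge\frac{GTP}{16N}\ge2R.
\]
With $\Lambda=Gnw/B$, we have $f_t\ge-\Lambda[g]_+$ in every round. So \eqref{eq:template} gives $V\ge BN/2$.

\medskip\noindent{\bf (ii)} Take $N=\lfloor M/240\rfloor$, $w=P/(3N)$, $a=G/5$ and $\gamma=B/(nw)$. Let $\X$ be the simplex of nonnegative vectors $(x_0,x_1^+,x_1^-,\dots,x_N^+,x_N^-)$ whose entries sum to $w$. Its diameter is $\sqrt2w\le D$ for large $C_0$. Let $g_k(x)=\gamma(x_k^+-x_k^-)$ for $k\in[N]$.

Each number $\sigma_k$ equals $1$ until the middle of cycle $k$. It then jumps to $0$ or $2$ by an independent fair coin, and stays there. With the current values of $\sigma$, set $\lambda_t=(a/\gamma)(\sigma_1,\dots,\sigma_N)$. During cycle $k$, set
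\[
f_t(x)=2a(w-x_0-x_k^+-x_k^-)+a\sigma_k(x_k^--x_k^+).
\]
Then $\|\nabla f_t\|\le\sqrt{20}\,a\le G$, and on $\X$,
\[
f_t(x)+\langle\lambda_t,g(x)\rangle=a\sum_{i\ne k}\big((2+\sigma_i)x_i^++(2-\sigma_i)x_i^-\big)\ge0.
\]
Lemma~\ref{lem:mart} applies with $\Lambda=2a\sqrt N/\gamma$.

If $\sigma_k$ jumps to $0$, the comparator puts all its mass on $x_k^+$ in the first half of cycle $k$ and on $x_k^-$ in the second half. Its loss in that cycle is $-anw$. At all other times it puts all its mass on $x_0$, where the loss and the constraints vanish. Its backlog is at most $B$, and its path-length is at most $2\sqrt2Nw\le P$. We may take
\[
\Gamma=\frac{Nanw}2\ge\frac{GTP}{120N}\ge2R,
\]
and \eqref{eq:template} gives $V\ge B\sqrt N/8$.

\medskip\noindent{\bf (iii)} This part and the next use a simple random walk $S$ that starts at $0$ and is absorbed at $\pm L$, where $L=\lceil\sqrt{2N}\rceil\le2\sqrt N$. Until absorption, it takes one step in the middle of each cycle. At all times $\E S^2\le N$, so the probability that it has been absorbed is at most $N/L^2\le1/2$. Hence the expected number of downward steps is at least $N/4$.

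Take $N=\lfloor M^{2/3}/64\rfloor$, and define $w$, $\X$ and $g$ from $N$ as in part (i). For large $C_0$ we have $N\ge M^{1/3}\ge P/D$, so the diameter is at most $D$. With the current value of $S$, set
\[
\lambda_t=\frac{Gnw}B\cdot\frac{L+S}{2L},\qquad f_t=-\lambda_tg.
\]
These losses are $G$-Lipschitz, and Lemma~\ref{lem:mart} applies with $\Lambda=Gnw/B$.

In a cycle with a downward step, the comparator plays $w$ and then $-w$, for a loss of $-Gnw/(2L)$. At all other times it plays $0$. Its backlog is at most $B$ and its path-length is at most $P$. We may take
\[
\Gamma=\frac{NGnw}{8L}\ge\frac{GTP}{256N^{3/2}}\ge2R,
\]
and \eqref{eq:template} gives $V\ge BN/(16L)\ge B\sqrt N/32$.

\medskip\noindent{\bf (iv)} Here the walk moves the exchange rate between two constraints. Take
\[
N=\Big\lfloor\frac M{960\log_2M}\Big\rfloor,\qquad
h=\lceil\log_2(2L)\rceil+1,\qquad
w=\frac P{6N},\qquad\eta=\frac{Gw}{5h}.
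\]
For large $C_0$ we have $h\le\log_2M$ and $N\ge M^{2/3}\ge(P/D)^2$.

We first construct vectors $\xi_j$ and $a_S$, for $j,S\in\{-L,\dots,L\}$, such that
\begin{equation}\label{eq:embed}
\|\xi_{j+1}-\xi_j\|=\sqrt h,\qquad\|a_S\|^2\le4h,\qquad
\langle a_S,\xi_j-\xi_S\rangle=[|j-S|-1]_+.
\end{equation}
We use the standard dyadic factorization of interval sums (see, e.g., \citealp{dwork}). Index the coordinates by the dyadic integer intervals of lengths $1,2,\dots,2^{h-1}$ that meet $\{-L,\dots,L-1\}$. Let $\xi_{-L}=0$, and let $\xi_{i+1}-\xi_i$ be the indicator vector of the $h$ intervals that contain $i$.

Write each of the possibly empty sets $\{S+1,\dots,L-1\}$ and $\{-L,\dots,S-2\}$ as a disjoint union of at most $2h$ dyadic intervals. Let $a_S$ equal $1$ on the intervals of the first union, $-1$ on those of the second, and $0$ elsewhere. Then $\langle a_S,\xi_{i+1}-\xi_i\rangle$ equals $1$ for $i\ge S+1$, equals $-1$ for $i\le S-2$, and is $0$ otherwise. Summing over $i$ proves \eqref{eq:embed}.

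Next let $\tau_j=(L-j,-L-j)/(2L)\in\RR^2$, so that $\|\tau_j\|\le1$. Let $\X$ be the convex hull of the points
\[
p_{j,s}=w\big(\xi_j/\sqrt h,\ e_{j,s},\ s\tau_j\big),\qquad j\in\{-L,\dots,L\},\ s\in\{-1,1\},
\]
where the $e_{j,s}$ are distinct coordinate vectors. Its diameter is at most $w\sqrt{4L^2+6}\le3Lw\le P/\sqrt N\le D$. Write $x=(x',x'',x''')$ for the three blocks. With the current value of $S$, define
\begin{gather*}
g(x)=\frac B{2nw}x''',\qquad\lambda_t=\frac{2n\eta}B(L+S,L-S),\\
f_t(x)=\frac\eta w\Big(2\big\langle a_S,\sqrt h\,x'-w\xi_S\big\rangle-\sum_{|j-S|\le1}\ \sum_{s=\pm1}s(S-j)x''_{j,s}\Big).
\end{gather*}
By \eqref{eq:embed}, $\|\nabla f_t\|\le(\eta/w)\sqrt{16h^2+4}\le G$.

A direct computation gives $\langle\lambda_t,g(p_{j,s})\rangle=\eta s(S-j)$, and
\[
f_t(p_{j,s})=\begin{cases}-\eta s(S-j),&|j-S|\le1,\\ 2\eta(|j-S|-1),&|j-S|\ge2.\end{cases}
\]
Since $2(k-1)\ge k$ for $k\ge2$, the affine function $f_t+\langle\lambda_t,g\rangle$ is nonnegative at every $p_{j,s}$, and hence on $\X$. Lemma~\ref{lem:mart} applies with $\Lambda=4n\eta L/B$.

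Consider a cycle that starts with $S=j$. If the walk steps down, the comparator plays $p_{j,1}$ and then $p_{j,-1}$, for a loss of $-n\eta$. Otherwise it plays the midpoint of these two points, where $g$ and the losses of both halves vanish. In the remaining rounds it plays the midpoint belonging to the last cycle.

This comparator moves at most $2N$ times, each time by at most $\sqrt7w$, so its path-length is at most $P$. The partial sums of $g(y_t)$ return to zero after each cycle and stay in $[0,B/2]\times[-B/2,0]$. Its backlog is therefore at most $B$. We may take
\[
\Gamma=\frac{Nn\eta}4\ge\frac{GTP}{480hN}\ge2R,
\]
and \eqref{eq:template} gives $V\ge BN/(32L)\ge B\sqrt N/64$.

\medskip
Substituting the four choices of $N$ proves the theorem for a small enough $c_0$. In every construction, the Lipschitz constant of $g$ is $\cO(B/(nw))=\cO(BM^2/(TP))$. This is $\cO(B/D)$ when $R\ge G\sqrt{TDP}$, as stated in Section~\ref{sec:lower}.\qed

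\end{document}
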